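\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\HHT{\mathbf{HHT}}
\def\U{\mathcal{U}}
\def\B{\mathcal{B}}
\def\bx{\mathbf{x}}
\def\bal{\boldsymbol{\alpha}}

\title{\bf Proving Infinitary Formulas: A Direct Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison, Lifschitz and Michael showed that if a first-order sentence is
provable in the Herbrand logic of here-and-there, or in one of two
second-order extensions of it, then its infinitary instances are valid in
the logic of here-and-there. Their proof introduces Kripke models for the
second-order language and transfers validity from these models to infinitary
formulas. This note gives a simpler proof of all versions of the theorem,
which needs neither the models nor the transfer. We let predicate variables
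range over families of infinitary formulas of bounded rank. Then every line
of a derivation has instances, and their validity can be checked by comparing
the numbers 0, 1 and~2.
\end{abstract}

\section{Introduction}\label{sec:intro}

Infinitary propositional formulas (Truszczynski 2012) serve in answer set
programming to explain the meaning of rules with local variables (Gebser et
al.\ 2015). Two such formulas are strongly equivalent exactly when the
equivalence between them is ``HT-valid,'' that is, valid in the logic of
here-and-there (Harrison et al.\ 2015a). For instance, the HT-validity of
\begin{equation}\label{dm}
\bigvee_{\alpha\in A}\neg F_\alpha \lrar \neg\bigwedge_{\alpha\in A}F_\alpha
\end{equation}
tells us that either side may replace the other without changing stable
models.

Harrison, Lifschitz and Michael (2016) found a way to certify facts of this
kind by finite proofs. For non-empty~$A$, formula~(\ref{dm}) is an
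``instance'' of the sentence
\begin{equation}\label{dmfo}
\exists x\neg P(x)\lrar\neg\forall xP(x),
\end{equation}
which is provable in their deductive system $\HHT$. According to their main
theorem, all instances of first-order sentences provable in $\HHT$ are
HT-valid. The theorem remains true if the sentence has restricted
quantifiers, and if its proof uses the second-order axioms of comprehension,
choice and (when there are finitely many function constants) domain closure.

The original proof, the only proof of the full theorem known to us, goes
through an auxiliary semantics. It introduces Herbrand HT-interpretations and
a satisfaction relation for second-order formulas. A Soundness Lemma asserts,
by an induction on derivations that is left to the reader, that these
interpretations satisfy all provable formulas. A Lifting Lemma, proved by
induction on formulas, then relates this satisfaction relation to the one for
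infinitary formulas.

Can the induction on derivations be applied to the instances themselves?

For first-order derivations there are precedents. The propositional case is
treated by Harrison et al.\ (2015b, Propositions 1 and~3). Closest to our
argument is the proof sketched by Lifschitz (2021, Section~5), who shows that
grounding turns the theorems of a first-order system with arithmetic into
HT-valid formulas. That system has neither axiom schema~(\ref{sqht}) below
nor second-order postulates. With second-order postulates there is an
obstacle: a derivation of a first-order sentence may pass through formulas
for which instances have not been defined. Nor can we let a predicate
quantifier range over all families of infinitary formulas, because the terms
of an infinite conjunction must have bounded ranks.

In this note we remove the obstacle by fixing a bound on ranks in advance.
The bound might seem to conflict with comprehension, which mentions formulas
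of any complexity. But under a given HT-interpretation every formula has the
same truth value as a formula of rank~0, and comprehension needs no more than
that. In this way we dispense with Herbrand HT-interpretations, their
satisfaction relation, and the Lifting Lemma. A single lemma remains, and we
check all its cases. It also extends the theorem to second-order sentences.

The other ingredients are known. Three-valued truth tables go back to Heyting
(1930) and G\"odel (1932). Evaluating quantifiers as infima and suprema is
standard in G\"odel logics, both for object variables (Baaz et al.\ 2007) and
for propositional variables (Baaz et al.\ 2000). The former paper also
observes that~(\ref{sqht}) holds when infima are attained. Our ``parameters''
are a variant of the function and predicate names in the original proof.

Section~\ref{sec:ht} reviews infinitary formulas and their truth values.
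Sections \ref{sec:inst}--\ref{sec:so} recall the definitions of Harrison et
al.\ (2016) and the four versions of their theorem. All four are proved
together in Section~\ref{sec:proof}.

\section{Infinitary Logic of Here-and-There}\label{sec:ht}

\subsection{Infinitary Formulas}

Let $\sigma$ be a set of atoms. {\sl Infinitary formulas} and their {\sl
ranks} are generated as follows. Atoms are formulas of rank~0. If $F$, $G$
are formulas and $\mathcal H$ is a set of formulas that is {\sl bounded} (the
ranks of its elements have a finite upper bound), then $F\rar G$,
$\mathcal H^\land$ and $\mathcal H^\lor$ are formulas. The rank of each is
the least nonnegative integer exceeding the ranks of its immediate parts.

We use the usual notation $\land$, $\lor$, $\bigwedge$, $\bigvee$, $\neg$,
$\lrar$. The formulas $\emptyset^\land$ and $\emptyset^\lor$ are written
$\top$ and~$\bot$. Note that they have rank~0.

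\subsection{HT-Interpretations}

An {\sl HT-interpretation} is a pair $I=\langle I^h,I^t\rangle$ with
$I^h\subseteq I^t\subseteq\sigma$. For the two {\sl worlds} $h<t$,
satisfaction is given by the clauses
\begin{itemize}
\item $I,w\models p$ if $p\in I^w$;
\item $I,w\models\mathcal H^\land$ if $I,w\models F$ for all
$F\in\mathcal H$;
\item $I,w\models\mathcal H^\lor$ if $I,w\models F$ for some
$F\in\mathcal H$;
\item $I,w\models F\rar G$ if $I,w'\models G$ for all $w'\geq w$ such that
$I,w'\models F$.
\end{itemize}
A formula $F$ is {\sl HT-valid} if $I,h\models F$ for all~$I$.

By induction on rank, a formula that holds in $h$ holds in~$t$. So the set of
worlds in which $F$ holds under $I$ is $\emptyset$, $\{t\}$ or $\{h,t\}$. Its
cardinality is the {\sl truth value}~$|F|$. Thus HT-valid formulas are those
whose truth value is always~2. The clauses above give the familiar tables
\begin{equation}\label{tab}
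|\mathcal H^\land|=\min_{F\in\mathcal H}|F|,\qquad
|\mathcal H^\lor|=\max_{F\in\mathcal H}|F|,\qquad
|F\rar G|=\begin{cases}2&\text{if }|F|\leq|G|,\\
|G|&\text{otherwise,}\end{cases}
\end{equation}
where $\min\emptyset=2$ and $\max\emptyset=0$. (If $|F|>|G|=0$ then the
implication fails in both worlds; if $|F|>|G|=1$ then it fails in $h$ only.)
For every $m\in\{0,1,2\}$,
\begin{equation}\label{res}
m\leq|F\rar G|\quad\text{iff}\quad\min(m,|F|)\leq|G|.
\end{equation}
Indeed, both sides are true if $|F|\leq|G|$, and otherwise both say that
$m\leq|G|$.

\section{Substitutions and Instances}\label{sec:inst}

Let $\Sigma$ be a first-order signature with at least one object constant,
and let $\U$ be the set of its ground terms. Object constants count as
function constants of arity~0, and predicate constants of arity~0 are
allowed. The primitive connectives are $\bot$, $\land$, $\lor$, $\rar$.

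A {\sl substitution} $\psi$ assigns an infinitary formula to every closed
atomic formula over $\Sigma$ other than an equality, in such a way that its
range is bounded. The {\sl instance} $\psi F$ of any other closed first-order
formula $F$ is determined by the clauses
\begin{itemize}
\item $\psi\bot$ is $\bot$;
\item $\psi(\alpha=\beta)$ is $\top$ if $\alpha$ and $\beta$ are the same
term, and $\bot$ if they are not;
\item $\psi(F\odot G)$ is $\psi F\odot\psi G$ for
$\odot\in\{\land,\lor,\rar\}$;
\item $\psi\forall vF$ is $\bigwedge_{\alpha\in\U}\psi F^v_\alpha$, and
$\psi\exists vF$ is $\bigvee_{\alpha\in\U}\psi F^v_\alpha$.
\end{itemize}
Here $F^v_\alpha$ is $F$ with $\alpha$ in place of the free occurrences
of~$v$. For example, if $\U=A$ and $\psi P(\alpha)=F_\alpha$ then the
instance of~(\ref{dmfo}) is~(\ref{dm}).

\section{Main Theorem}\label{sec:mt}

The system $\HHT$ extends first-order intuitionistic logic with equality.
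Among the equivalent formalizations of intuitionistic logic we choose the one
listed by Baaz et al.\ (2007, Section~2.2). Its propositional axioms are
\begin{equation}\label{pax}
\begin{gathered}
F\lor F\rar F,\qquad F\rar F\lor G,\qquad F\lor G\rar G\lor F,\qquad
\bot\rar F,\\
F\rar F\land F,\qquad F\land G\rar F,\qquad F\land G\rar G\land F,
\end{gathered}
\end{equation}
and its propositional rules are
\begin{gather}
\frac{F\qquad F\rar G}{G},\qquad
\frac{F\rar G\qquad G\rar H}{F\rar H},\qquad
\frac{F\rar G}{H\lor F\rar H\lor G},\label{prul}\\[1ex]
\frac{F\land G\rar H}{F\rar(G\rar H)},\qquad
\frac{F\rar(G\rar H)}{F\land G\rar H}.\label{exp}
\end{gather}
The postulates for quantifiers are
\begin{gather}
\forall vF\rar F^v_e,\qquad F^v_e\rar\exists vF,\label{qax}\\[1ex]
\frac{G\rar F}{G\rar\forall vF},\qquad
\frac{F\rar G}{\exists vF\rar G},\label{qrul}
\end{gather}
where $e$ is a term substitutable for $v$ in $F$, and $v$ is not free in~$G$.
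For equality we take
\begin{equation}\label{eq}
x=x,\qquad x=y\rar(F^z_x\rar F^z_y),
\end{equation}
with $x$, $y$ substitutable for~$z$.

To these postulates $\HHT$ adds the schemas
\begin{gather}
F\lor(F\rar G)\lor\neg G,\label{hosoi}\\
\exists x(F\rar\forall xF)\label{sqht}
\end{gather}
(see Hosoi 1966 and Lifschitz et al.\ 2007, respectively), the axiom
\begin{equation}\label{de}
x=y\lor x\neq y,
\end{equation}
and the equality axioms of Clark (1978):
\begin{equation}\label{cet}
\begin{gathered}
f(x_1,\dots,x_n)\neq g(y_1,\dots,y_m),\qquad t(x)\neq x,\\
f(x_1,\dots,x_n)=f(y_1,\dots,y_n)\rar x_1=y_1\land\dots\land x_n=y_n
\quad(n>0).
\end{gathered}
\end{equation}
Here $f$, $g$ are distinct function constants, and $t(x)$ is a term over
$\Sigma$ that has $x$ as a proper subterm.

\medskip\noindent{\bf Main Theorem.} {\sl Every instance of a closed
first-order formula provable in $\HHT$ is HT-valid.}

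\section{Including Restrictors}\label{sec:r}

Some unary predicate constants may be declared {\sl restrictors}. A
substitution is then required to map $R(\alpha)$ to $\top$ or $\bot$ whenever
$R$ is a restrictor. {\sl Formulas with restrictors} may contain subformulas
\begin{equation}\label{rq}
\forall(x_1\!:\!R_1,\dots,x_n\!:\!R_n)G,\qquad
\exists(x_1\!:\!R_1,\dots,x_n\!:\!R_n)G,
\end{equation}
where $\bx=x_1,\dots,x_n$ are distinct variables and $R_1,\dots,R_n$ are
restrictors. The instances of closed formulas~(\ref{rq}) are, respectively,
the conjunction and the disjunction of the formulas $\psi G^{\bx}_{\bal}$
over all {\sl admissible} tuples $\bal\in\U^n$, that is, the tuples with
$\psi R_i(\alpha_i)=\top$ for all~$i$.

Write $\mathbf R(\bx)$ for $R_1(x_1)\land\dots\land R_n(x_n)$. By $F^\circ$
we denote the result of rewriting all subformulas~(\ref{rq}) of $F$ as
$$\forall\bx(\mathbf R(\bx)\rar G),\qquad\exists\bx(\mathbf R(\bx)\land G).$$
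A formula $F$ with restrictors is called provable if $F^\circ$ is provable.

\medskip\noindent{\bf Main Theorem for Formulas with Restrictors.} {\sl Every
instance of a closed first-order formula with restrictors that is provable in
$\HHT$ is HT-valid.}

\section{Including Second-Order Axioms}\label{sec:so}

The language of $\HHT^2$ has also predicate and function variables of all
arities; function variables of arity~0 are identified with object variables.
In the postulates of Section~\ref{sec:mt}, $F$, $G$, $H$ may now be
second-order formulas.\footnote{The term $t(x)$ in~(\ref{cet}) is still a
first-order term. With function variables allowed in it, the system would be
inconsistent.} In (\ref{qax}) and~(\ref{qrul}), $v$ may be a predicate or
function variable, and then $e$ is a constant or variable of the same kind
and arity.\footnote{Instantiating $v$ by a $\lambda$-expression is derivable
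from (\ref{co}) and~(\ref{ch}), so allowing it would give no new theorems.}
The new axioms are comprehension and choice:
\begin{gather}
\exists p\forall\bx(p(\bx)\lrar F),\label{co}\\
\forall\bx\exists y\,p(\bx,y)\rar\exists f\forall\bx\,p(\bx,f(\bx)).
\label{ch}
\end{gather}
In~(\ref{co}), $p$ is not free in $F$, and the tuple $\bx$ may be empty.

\medskip\noindent{\bf Main Theorem for $\HHT^2$.} {\sl Every instance of a
closed first-order formula, with or without restrictors, that is provable in
$\HHT^2$ is HT-valid.}

\medskip
If $\Sigma$ has finitely many function constants then we can form the domain
closure axiom DCA,
$$\forall p\Big(\bigwedge_f C_f(p)\rar\forall x\,p(x)\Big).$$
Here $f$ runs over the function constants, including object constants, and
$C_f(p)$ is
$$\forall x_1\dots x_n\big(p(x_1)\land\dots\land p(x_n)\rar
p(f(x_1,\dots,x_n))\big).$$

\medskip\noindent{\bf Main Theorem for $\HHT^2+{}$DCA.} {\sl Let $\Sigma$
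have finitely many function constants. Every instance of a closed first-order
formula, with or without restrictors, that is provable in $\HHT^2+{}$DCA is
HT-valid.}

\section{Proof of Main Theorem}\label{sec:proof}

The plan is to extend a given substitution $\psi$ to second-order formulas,
and then to apply it to each line of a derivation.

Let $r$ be a nonnegative integer bounding the ranks in the range of~$\psi$,
and let $\B$ be the set of all infinitary formulas of rank at most~$r$. A
{\sl parameter} is
\begin{itemize}
\item for an object variable, an element of $\U$;
\item for a function variable of arity $n>0$, a function from $\U^n$ to $\U$;
\item for a predicate variable of arity $n\geq0$, a function from $\U^n$
to~$\B$.
\end{itemize}
We allow parameters to be written in formulas in place of free variables. To
find the instance of a closed atomic formula, apply the functions that occur
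in it as parameters to their arguments, innermost first. The result is either
an element of $\B$, which we take as the instance, or an atomic formula
over~$\Sigma$, whose instance is already defined. For other closed formulas
we use the clauses of Section~\ref{sec:inst}, with $\alpha$ ranging over the
parameters for~$v$. These conjunctions and disjunctions are bounded, because
the rank of $\psi F$ is at most $r$ plus the number of connectives and
quantifiers in~$F$. For first-order formulas over $\Sigma$ the definition has
not changed.

\medskip\noindent{\bf Instance Lemma.} {\sl Let $F$ be a formula without
restricted quantifiers that is provable in $\HHT^2$ or, if $\Sigma$ has
finitely many function constants, in $\HHT^2+{}$DCA. If $F'$ is obtained from
$F$ by substituting parameters for all free variables then $\psi F'$ is
HT-valid.}

\medskip
To prove the lemma, fix an HT-interpretation and write $\|G\|$ for
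$|\psi G|$. By~(\ref{tab}), $\land$ and $\forall$ are evaluated as minima,
$\lor$ and $\exists$ as maxima, and
$$\|G\rar H\|=2\quad\text{iff}\quad\|G\|\leq\|H\|.$$
We show that $\|F'\|=2$ by induction on the derivation. In each case below,
parameters have already been substituted for the free variables of the axiom,
or of the conclusion of the rule. Any further free variables of the premises
may be given arbitrary parameters; these exist because $\U$ and $\B$ are
non-empty.

\medskip\noindent Case (\ref{pax})--(\ref{exp}): Modus ponens says that
$2\leq\|G\|$ implies $\|G\|=2$. With $\rar$ read as $\leq$, the other
postulates (\ref{pax}), (\ref{prul}) say that min and max are idempotent and
commutative, that $0\leq\min(a,b)\leq a\leq\max(a,b)$, that $\leq$ is
transitive, and that max is monotone. Rules~(\ref{exp}) are the two
directions of~(\ref{res}).

\medskip\noindent Case (\ref{qax}): Now $e$ is a parameter, a closed term, a
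function constant $f$, or a predicate constant~$P$. Let $d$ be, respectively,
$e$ itself, the ground term to which $e$ evaluates, the function
$\bal\mapsto f(\bal)$, or the function $\bal\mapsto\psi P(\bal)$. This is a
parameter for~$v$ (in the last case, by the choice of~$r$). Since $e$ and $d$
are evaluated alike in atomic formulas, $\psi F^v_e$ is $\psi F^v_d$. So
$\|F^v_e\|$ is among the numbers whose minimum is $\|\forall vF\|$ and whose
maximum is $\|\exists vF\|$.

\medskip\noindent Case (\ref{qrul}): For the first rule, the induction
hypothesis gives $\|G\|\leq\|F^v_d\|$ for every parameter $d$ for~$v$; take
the minimum over~$d$. For the second, it gives $\|F^v_d\|\leq\|G\|$; take the
maximum.

\medskip\noindent Case (\ref{eq}), (\ref{de}), (\ref{cet}): An equality
between ground terms has truth value~2 if they are identical, and 0
otherwise. This settles $x=x$ and~(\ref{de}). It settles also the two
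inequalities in~(\ref{cet}), whose sides differ in the leading symbol or in
length. In the two remaining implications, either the antecedent has truth
value~0, or its sides are identical. In the latter case the consequent has
the form $G\rar G$ or is a conjunction of equalities $\alpha=\alpha$.

\medskip\noindent Case (\ref{hosoi}): If neither $F$ nor $\neg G$ has truth
value~2 then $\|F\|\leq1\leq\|G\|$.

\medskip\noindent Case (\ref{sqht}): For a ground term $\alpha$ that
minimizes $\|F^x_\alpha\|$ we have $\|F^x_\alpha\rar\forall xF\|=2$.

\medskip\noindent Case (\ref{co}): Every infinitary formula has the same
truth value as some formula of rank~0. Indeed, $|\bot|=0$ and $|\top|=2$; and
if no atom has truth value~1 then no formula does, because $\{0,2\}$ is
closed under operations~(\ref{tab}). So for each tuple $\bal$ of ground terms
there is a formula $d(\bal)\in\B$ with $|d(\bal)|=\|F^{\bx}_{\bal}\|$. Then
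$d$ is a parameter for $p$, and $\|\forall\bx(d(\bx)\lrar F)\|=2$.

\medskip\noindent Case (\ref{ch}): Let $d$ be the parameter substituted
for~$p$. For each $\bal$, choose as $g(\bal)$ a ground term $\beta$ that
maximizes $\|d(\bal,\beta)\|$. Then $g$ is a parameter for $f$, and
$$\|\forall\bx\exists y\,d(\bx,y)\|=\|\forall\bx\,d(\bx,g(\bx))\|
\leq\|\exists f\forall\bx\,d(\bx,f(\bx))\|.$$

\noindent Case DCA: Take a parameter $d$ for $p$, and let
$m=\|\bigwedge_fC_f(d)\|$. By~(\ref{res}), the set of ground terms $\alpha$
with $m\leq\|d(\alpha)\|$ contains the object constants and is closed under
the other function constants. Hence it is all of $\U$, so that
$m\leq\|\forall x\,d(x)\|$.

\medskip
The lemma is proved. Applied to closed first-order formulas, it gives the
main theorem for all three deductive systems in the absence of restrictors.

For a closed first-order formula $F$ with restrictors, it is now enough to
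check that $\|F^\circ\|=\|F\|$. By~(\ref{tab}), the truth value of a formula
depends only on the truth values of its immediate parts, so that we need only
consider rewriting one closed formula~(\ref{rq}). If $\bal$ is admissible
then $\|\mathbf R(\bal)\|=2$, and both
$$\mathbf R(\bal)\rar G^{\bx}_{\bal}\qquad\text{and}\qquad
\mathbf R(\bal)\land G^{\bx}_{\bal}$$
have the truth value of $G^{\bx}_{\bal}$. Otherwise $\|\mathbf R(\bal)\|=0$.
Then the first formula has truth value~2, which does not affect a minimum,
and the second has truth value~0, which does not affect a maximum. This
completes the proof of all four versions of the theorem.

\section{Conclusion}\label{sec:conc}

The theorem of Harrison, Lifschitz and Michael can be proved using no
semantics other than that of infinitary propositional formulas. Once
instances are defined for second-order formulas, the theorem follows by
induction on derivations.

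The Instance Lemma gives somewhat more than the theorem, because the last
line of the derivation need not be first-order. For example, let $\U=A$, and
let $\psi P(\alpha,\beta)=F_{\alpha,\beta}$ for a bounded family of formulas.
The sentence
$$\forall x\exists yP(x,y)\rar\exists f\forall xP(x,f(x))$$
is provable in $\HHT^2$, and its instance is
$$\bigwedge_{\alpha\in A}\,\bigvee_{\beta\in A}F_{\alpha,\beta}\rar
\bigvee_{g:A\rar A}\,\bigwedge_{\alpha\in A}F_{\alpha,g(\alpha)}.$$
This is a form of the infinitary distributive law that Harrison et al.\
(2015b, Section~7) adopt as an axiom. Its HT-validity, too, is thus certified
by a finite proof.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item {\sc Baaz, M., Ciabattoni, A., and Zach, R.} 2000. Quantified
propositional G\"odel logics. In {\em Proceedings of LPAR}.
arXiv:math/0006122.

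\item {\sc Baaz, M., Preining, N., and Zach, R.} 2007. First-order G\"odel
logics. {\em Annals of Pure and Applied Logic 147}, 23--47.
arXiv:math/0601147.

\item {\sc Clark, K.} 1978. Negation as failure. In {\em Logic and Data
Bases}, H.~Gallaire and J.~Minker, Eds. Plenum Press, 293--322.

\item {\sc Gebser, M., Harrison, A., Kaminski, R., Lifschitz, V., and Schaub,
T.} 2015. Abstract Gringo. {\em Theory and Practice of Logic Programming 15},
449--463.

\item {\sc G\"odel, K.} 1932. Zum intuitionistischen Aussagenkalk\"ul. {\em
Anzeiger der Akademie der Wissenschaften in Wien 69}, 65--66.

\item {\sc Harrison, A., Lifschitz, V., and Michael, J.} 2016. Proving
infinitary formulas. {\em Theory and Practice of Logic Programming 16}.
arXiv:1608.01626.

\item {\sc Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A.} 2015a.
Infinitary equilibrium logic and strong equivalence. In {\em Proceedings of
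LPNMR}. 398--410.

\item {\sc Harrison, A., Lifschitz, V., and Truszczynski, M.} 2015b. On
equivalence of infinitary formulas under the stable model semantics. {\em
Theory and Practice of Logic Programming 15}, 18--34. arXiv:1403.6689.

\item {\sc Heyting, A.} 1930. Die formalen Regeln der intuitionistischen
Logik. {\em Sitzungsberichte der Preussischen Akademie der Wissenschaften,
Physikalisch-mathematische Klasse}, 42--56.

\item {\sc Hosoi, T.} 1966. The axiomatization of the intermediate
propositional systems $S_n$ of G\"odel. {\em Journal of the Faculty of
Science of the University of Tokyo 13}, 183--187.

\item {\sc Lifschitz, V.} 2021. Here and there with arithmetic. {\em Theory
and Practice of Logic Programming 21}. arXiv:2108.03187.

\item {\sc Lifschitz, V., Pearce, D., and Valverde, A.} 2007. A
characterization of strong equivalence for logic programs with variables. In
{\em Proceedings of LPNMR}. 188--200.

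\item {\sc Truszczynski, M.} 2012. Connecting first-order ASP and the logic
FO(ID) through reducts. In {\em Correct Reasoning}, E.~Erdem, J.~Lee,
Y.~Lierler, and D.~Pearce, Eds. Springer, 543--559.

\end{list}

\end{document}
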